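# A Beltrami theorem for tangent-space cutting-plane methods under arbitrary cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D$ be a geodesically convex ball in a $d$-dimensional Riemannian manifold. Consider a method which stores a convex set in the tangent space at its query point, cuts it with a halfspace, and encloses the remainder in a convex subset of the next tangent space. In the worst case over all cuts, how long does it take until the stored region contains no ball of relative radius $\epsilon$? For small balls in surfaces or in spaces of constant curvature, ellipsoids need $O(d^2\log(\epsilon^{-1}))$ cuts. We show that this rate is impossible in every other case. If $d\ge3$ and the curvature is not constant on $D$, then origin-centered ellipsoids need $\Omega(\epsilon^{-1/11})$ cuts, however they are transferred, and general convex sets need $\Omega(\log^2(\epsilon^{-1}))$. On $n\times n$ positive definite matrices with $n\ge4$, general convex sets need $\Omega(\log^{d-2n+1}(\epsilon^{-1}))$ cuts, while $O(\log^d(\epsilon^{-1}))$ suffice for small balls in any manifold. The constants depend on the manifold and the ball. The cuts in our lower bounds need not be subgradients of a single geodesically convex function.

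## 1 Introduction and background

The classical analysis of the ellipsoid method asks nothing of the cuts. Whichever halfspaces the oracle returns, the ellipsoids lose volume at a linear rate. This is why the method minimizes convex functions and also certifies that a convex set is small or empty (Grötschel et al., 1988, Ch. 3).

Criscitiello, Martínez-Rubio and Boumal (2023) asked for an analogous method for geodesically convex (g-convex) optimization. They gave one for constant curvature, with $\log^2(\epsilon^{-1})$ dependence on the accuracy. It uses charts that straighten geodesics, which by Beltrami's theorem exist only in constant curvature. For other manifolds, their Section 3 suggests keeping an origin-centered ellipsoid in the tangent space at the current query. The missing ingredient is a rule for transferring what survives a cut to the next tangent space.

We determine, for small balls, exactly when some transfer rule retains the classical guarantee. We also show how much is lost otherwise, even if ellipsoids are replaced by arbitrary convex sets.

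Let us define the class of methods. Throughout, $\mathcal M$ is a smooth complete Riemannian manifold of dimension $d\ge2$. Fix closed balls $D=\bar B(x_{\rm ref},r)\subseteq D^+$ with the same center. We assume both are g-convex: any two of their points are joined by a unique minimizing geodesic, which stays in the ball.

At time $t$, a *tangent-space method* chooses a query $x_t\in D^+$ and a closed convex set $E_t\subseteq \mathrm T_{x_t}\mathcal M$. The oracle, which may adapt to the queries, returns a nonzero $g_t\in \mathrm T_{x_t}\mathcal M$. Write
$$L_t=\{y\in D:\log_{x_t}(y)\in E_t\},\qquad H_t=\{y\in D:\langle g_t,\log_{x_t}(y)\rangle\le0\}.$$
The only requirement is
$$L_0=D,\qquad L_{t+1}\supseteq L_t\cap H_t. \tag{1}$$
The method knows $\mathcal M$, may use the whole history, and has unlimited computing power. It is *centered* if $E_t=-E_t$ for all $t$, as in the scheme above.

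The method *reaches accuracy* $\epsilon\in(0,1)$ once $L_t$ contains no geodesic ball of radius $\epsilon r$. Making the volume of $L_t$ small enough is one way to achieve this. Let $N(\epsilon)$ be the least number of queries with which some tangent-space method reaches accuracy $\epsilon$ against every oracle. All asymptotics are for $\epsilon\to0$, with the manifold and the balls fixed.

**Theorem 1.** *Assume $d\ge3$ and the sectional curvature is not constant on $D$. There is a point $o\in D$ such that every centered method can be forced to make $\Omega(\epsilon^{-1/11})$ queries before reaching accuracy $\epsilon$, by an oracle whose halfspaces all contain $o$.*

For general convex sets, our bound depends on an algebraic invariant. Let $R$ be the curvature tensor at a point $o$, with the sign for which $\langle R(v,u)u,v\rangle$ is the sectional curvature of an orthonormal pair. For a nonzero subspace $U\subseteq\mathrm T_o\mathcal M$, define
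$$k(U)=\min_{v\ne0}\ \dim\big(U+\mathbb Rv+\operatorname{span}\{R(v,u)u:u\in U\}\big)-\dim U.$$

**Theorem 2.**

*(a) If $o$ is interior to $D$ and $k(U)\ge1$, then $N(\epsilon)=\Omega(\log^{k(U)+1}(\epsilon^{-1}))$.*

*(b) If $d\ge3$ and the sectional curvature is not constant on $D$, then $N(\epsilon)=\Omega(\log^2(\epsilon^{-1}))$.*

*(c) Let $\mathcal M$ be the manifold of real $n\times n$ positive definite matrices with the affine-invariant metric, so $d=n(n+1)/2$. If $n\ge4$, then $N(\epsilon)=\Omega(\log^{d-2n+1}(\epsilon^{-1}))$ for every ball $D$.*

**Theorem 3.** *There is $r_0>0$, depending on $\mathcal M$ and $D^+$, such that the following hold for $r\le r_0$.*

*(a) If $d=2$ or the curvature is constant on $D$, a method using origin-centered ellipsoids reaches accuracy $\epsilon$ in $O(d^2\log(2/\epsilon))$ queries against every oracle.*

*(b) In all cases, $N(\epsilon)=O(\log^d(2/\epsilon))$.*

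Thus, on small balls, a linearly convergent tangent-space method exists if and only if $d=2$ or the curvature is constant. For small balls of positive definite matrices, the optimal power of the logarithm is $d-O(\sqrt d)$. In particular, $N(\epsilon)$ is not bounded by any polynomial in $n$ and $\log(\epsilon^{-1})$. This covers centers of gravity, volumetric centers and every other choice of query within (1).

The lower bounds concern the size of $L_t$. They are not lower bounds for g-convex minimization by arbitrary algorithms. In Theorem 1, the oracle supplies halfspaces containing the minimizer of $\operatorname{dist}(\cdot,o)$, but their normals need not be subgradients. In Theorem 2, the halfspaces may have no common point, as in an infeasible instance of a feasibility problem. The Euclidean ellipsoid method shrinks at its usual rate against both kinds of oracle.

**Related work** The closest result is due to Hu and Simchi-Levi (2026), who solve the original open problem on locally symmetric manifolds, including positive definite matrices. They also describe an earlier solution for hyperbolic space by Zhang et al. (2026). Their own algorithm stores ellipsoids in tangent spaces, but it is outside our class. It uses function values, queries away from the base point, and only requires the new ellipsoid to enclose a g-convex sublevel set. Theorems 1 and 2 show that a better transfer rule alone could not have given their rate.

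On Hadamard manifolds, the centerpoint method of Rusciano (2019) keeps the exact intersection of the halfspaces, whose volume decays linearly. There, the slowdown we prove is entirely due to replacing that intersection by a convex set at each step.

Criscitiello and Boumal (2023) give a lower bound for a cutting-planes game in hyperbolic space. Criscitiello (2026) and Wu et al. (2026) give tight lower bounds for Lipschitz g-convex minimization in high-dimensional hyperbolic space. Those bounds apply to broader classes of algorithms and exploit a large radius or dimension. Ours apply to a fixed, arbitrarily small ball, and exploit the fact that curvature is not constant.

Our proofs use resisting oracles in the tradition of Nemirovski and Yudin (1983). The geometric effect behind them is that taking convex hulls thickens low-dimensional sets. Lytchak and Petrunin (2022) prove a qualitative statement of this kind for g-convex sets in generic manifolds.

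## 2 Transferring ellipsoids on surfaces and in constant curvature

Fix a point $o$. For $x$ near $o$, identify $\mathrm T_x\mathcal M$ with $\mathrm T_o\mathcal M$ by parallel transport along the geodesic from $o$. The next lemma is a form of the known expansion of the double exponential map (Gavrilov, 2007; Pennec, 2019).

**Lemma 4.** *Let $\rho$ be small and $x,x'\in\bar B(o,\rho)$. Put $v=\log_x(x')$ and $\Phi=\log_{x'}\circ\exp_x$. For arguments of norm at most $3\rho$,*
$$\Phi(u)=u-v+O(\rho^2|v|), \tag{2}$$
$$\mathrm D\Phi(u)=I+O(\rho|v|), \tag{3}$$
$$\Phi(u+h)+\Phi(u-h)-2\Phi(u)=\tfrac23R(v,h)h+O(\rho|v||h|^2). \tag{4}$$
*The constants are uniform for $o$ in a compact set.*

*Proof.* In normal coordinates at $o$, the Christoffel symbols are $O(|x|)$ and our identification of tangent spaces is $I+O(|x|^2)$. Hence $\exp_x(u)=x+u$ up to terms of order three. So $\Phi(u)-(u-v)$ is a smooth function of $(x,v,u)$ with no terms of order below three.

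This function vanishes when $v=0$. It therefore equals $A(x,v,u)v$, where $A$ is smooth with no terms of order below two. This gives (2) and (3). The Jacobi equation gives
$$A(o,0,u)=I-\operatorname{Hess}_o\tfrac12\operatorname{dist}(\cdot,\exp_o u)^2=\tfrac13R(\cdot,u)u+O(|u|^3).$$
Thus $\mathrm D^2\Phi(u)[h,h]=\frac23R(v,h)h+O(\rho|v||h|^2)$, and integration gives (4). ∎

By (3), the image of a ball $\bar B(u,\delta)$ contains $\bar B(\Phi(u),(1-O(\rho^2))\delta)$. We use this repeatedly.

*Proof of Theorem 3(a).* Start at $x_{\rm ref}$ with the ball of radius $r$. For small $r$ and $x\in D$, the function $u\mapsto\operatorname{dist}(\exp_xu,x_{\rm ref})^2$ has Hessian close to $2I$ on $\{|u|\le2r\}$. Hence $\log_x(D)$ is convex.

Suppose $x_t$ is interior to $D$. Let $v+E$, with $E=-E$, be the minimum-volume ellipsoid containing the convex body $S=\log_{x_t}(L_t\cap H_t)$. Its center $v$ is interior to $S$. Since $S$ lies in half of $E_t$, the classical estimate gives $\operatorname{vol}E\le e^{-1/(2d+2)}\operatorname{vol}E_t$. Set
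$$x_{t+1}=\exp_{x_t}(v),\qquad E_{t+1}=(1+Cr^2)E,$$
where $E$ is parallel transported and $C$ is a large constant independent of $r$.

To verify (1), apply Lemma 4 with $o=x_t$. For $u\in S$, put $e=\Phi(u)-(u-v)$. This error vanishes if $u$ and $v$ are linearly dependent, so (3) gives $|e|=O(r|u\wedge v|)$.

Moreover $e\in\operatorname{span}(u,v)$. This is clear for $d=2$, and in constant curvature it holds because planes exponentiate to totally geodesic surfaces. By Cramer's rule, $e=\alpha u+\beta v$ with $\alpha,\beta=O(r^2)$. Since $0,u\in v+E$, we have $u,v\in2E$. Therefore $\Phi(u)\in(1+Cr^2)E$.

For small $r$, each step multiplies the volume by at most $e^{-1/(4d+4)}$. If $L_t$ contains a ball of radius $\epsilon r$, then $E_t$ contains one of radius $\epsilon r/2$. This forces $t\le4d(d+1)\log(2/\epsilon)$. ∎

## 3 An obstacle for centered sets

**Protecting a set** Both of our oracles maintain a compact set $S\subseteq L_t\cap\bar B(o,\rho)$, where $o$ is interior to $D$ and $\rho$ is small. A query $x'$ *hits* $S$ if $0\in\operatorname{conv}\log_{x'}(S)$. If it does not hit, the oracle returns a halfspace containing $S$ and keeps $S$ unchanged. So we only need to describe the response to hits.

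A hit satisfies
$$\operatorname{dist}(x',o)\le\max_{y\in S}|\log_{x'}(y)-\log_{x'}(o)|.$$
The logarithm is continuous on $D^+\times D^+$, so the right side tends to zero with $\rho$, uniformly in $x'$. For $x'$ near $o$, the map $\log_{x'}$ is $2$-Lipschitz near $o$. Hence $\operatorname{dist}(x',o)\le2\rho$, and Lemma 4 applies. If $S=\exp_x(Y)$ with $x\in\bar B(o,\rho)$ and $Y\subseteq\bar B(0,2\rho)$, then (2) gives
$$\operatorname{dist}(v,\operatorname{conv}Y)=O(\rho^2|v|). \tag{5}$$

**A plane that bends** We recall a classical argument of Cartan. Suppose $\langle R(w,u)u,w'\rangle=0$ for all orthonormal triples $u,w,w'$ at some point. Then each $R(\cdot,u)u$ is scalar on $u^\perp$. Any two planes sharing a line have the same curvature, so all planes do. For $d\ge3$, if this held throughout the interior of $D$, Schur's lemma would make the curvature constant.

Under the assumptions of Theorem 1, we can therefore choose an interior point $o$ and orthonormal $e_1,e_2,e_3$ with $\langle R(e_1,e_2)e_2,e_3\rangle\ne0$. Let $U=\operatorname{span}(e_1,e_2)$. For every nonzero $v\in U$,
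$$u\mapsto\langle R(v,u)u,e_3\rangle=\det(v,u)\,\langle R(e_1,e_2)u,e_3\rangle\quad\text{is a nonzero quadratic form on }U. \tag{6}$$

The oracle will protect a thin wedge nearly parallel to $U$. If the next hit is close to the previous one, central symmetry restores the half that was cut off. If it is far, the flat face of the wedge bends, and its convex hull restores the thickness.

*Proof of Theorem 1.* Let $\eta$ be small, and put $\ell=\eta^3$ and $\delta=\eta^{11}$. Define the flat cylinder
$$W=\{w\in U^\perp:\ |\langle w,e_3\rangle|\le1,\ \ |w-\langle w,e_3\rangle e_3|\le1/\eta\}.$$

**The invariant** At the $j$th hit $x$, with stored set $E$, the oracle has vectors $p,q$ and a number $\delta_j\le\delta$ such that
$$P:=\operatorname{conv}\big((p+\delta_jW)\cup(-p+\delta_jW)\cup\{q,-q\}\big)\subseteq E. \tag{7}$$
Decompose vectors as $u=u_1p+u_2q+\pi(u)$ with $\pi(u)\in U^\perp$. Put $z=\log_x(o)$ and $\omega=\pi(z)$. We maintain
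$$\begin{gathered}\min_\pm|p\pm\ell e_1|+|q-\ell e_2|\le C_0j\eta\ell,\qquad \delta_j\ge(1-C_0j\eta)\delta,\\ |z|\le C_0j\ell,\qquad|\omega|\le C_0j\eta^6,\end{gathered} \tag{8}$$
as long as $C_0j\eta\le\theta$. Here $\theta$ is a small constant determined by $R$, and $C_0$ is chosen last.

In this range, $p$ and $q$ are within $\theta\ell$ of $\pm\ell e_1$ and $\ell e_2$. Also $\delta_j\ge\delta/2$, $|z|\le\eta^2$ and $|\omega|\le\eta^5$. In particular $z_1,z_2=O(1/\eta)$, and we may take $\rho=O(\eta^2)$. The estimates below use only these consequences, so their constants do not depend on $C_0$.

We begin with a fictitious hit $j=0$ at $o$, with $p=\ell e_1$, $q=\ell e_2$ and $\delta_0=\delta$. The resulting protected set lies in $D=L_0$.

**The cut** Changing the signs of $p$ and $e_3$ if needed, assume $z_1\le0$ and $\langle\omega,e_3\rangle\ge0$. Let $\nu=e_3+\eta^3\omega/|\omega|$, with $\nu=e_3$ if $\omega=0$. Define
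$$\varphi(u)=(1-\eta)\delta_ju_1+\langle\nu,\pi(u)\rangle.$$
Let $s=1$ if $\varphi(z)\ge0$, and $s=-1$ otherwise. The oracle returns the halfspace $\{s\varphi\ge0\}$, which contains $z$. It then protects $\exp_x(Z)\cup\{o\}$, where $Z=P\cap\{s\varphi\ge0\}$.

We record four facts.

1. $Z$ contains a ball of radius $\Omega(\delta)$, because $P$ contains such a ball around the origin.
2. $sp+(1-2\eta)\delta_jW\subseteq Z$.
3. For each $w\in\delta_jW$, there is $\tilde w\in\delta_jW$ with $\tilde w-w\in\mathbb Re_3$ and $\pm(p+\tilde w)\in Z$. Also $\pm q\in Z$.
4. If $s=-1$, then $|\omega|=O(\eta^7)$.

For facts 2 and 3, note that $|\langle\nu-e_3,w\rangle|\le2\eta^2\delta_j$ on $\delta_jW$. This gives fact 2 directly. It also shows that $\varphi$ changes sign along every chord of $p+\delta_jW$ parallel to $e_3$. Taking $p+\tilde w$ to be the zero on that chord gives fact 3. For fact 4, $\varphi(z)<0$ implies $\eta^3|\omega|\le\langle\nu,\omega\rangle\le\delta|z_1|$.

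**The next hit** Let $x'$ be the next hit, with stored set $E'\supseteq\Phi(Z)$. By (5), there are $\lambda\in[0,1]$ and $a,b$ with $|a|+|b|\le1$ such that
$$v=\bar v+O(\eta^4|v|+\eta^{10}),\qquad \bar v=\lambda z+(1-\lambda)(ap+bq). \tag{9}$$
Hence $z'=\Phi(z)$ satisfies
$$z'=z-\bar v+O(\eta^6)=(1-\lambda)(z-ap-bq)+O(\eta^6). \tag{10}$$
In particular $|z'|\le|z|+O(\ell)$.

Let $\|\cdot\|$ be the seminorm with unit ball $E'$. Fact 1 and symmetry give $\|u\|=O(|u|/\delta)$ for all $u$. For $w\in\delta W$, (3) then gives
$$\|\Phi(u+w)-\Phi(u)-w\|=O(\eta^3). \tag{11}$$
Define $q'=\frac12(\Phi(q)-\Phi(-q))$. Then $q'\in E'$ and $q'=q+O(\eta^7)$.

We will find $\hat p=p+O(\eta\ell)$ such that
$$\|\hat p+w\|\le1+O(\eta)\ \text{ for all }w\in(1-2\eta)\delta_jW,\qquad |\pi'(z')|\le|\omega|+O(\eta^6). \tag{12}$$
Here $\pi'$ is the projection onto $U^\perp$ along $\operatorname{span}(\hat p,q')$, whose norm is bounded. Dividing $\hat p$ and $(1-2\eta)\delta_j$ by $1+O(\eta)$ then restores (7) and (8), provided $C_0$ is large enough.

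**Short moves: $|v|\le\eta\ell$** Take $\hat p=s\Phi(sp)=p-s\bar v+O(\eta^8)$. Fact 2 and (11) give the first part of (12).

For the second part, write $\bar v=v_1p+v_2q+\lambda\omega$, where $v_1,v_2=O(\eta)$. We have $\pi'(q)=O(\eta^7)$. The equation $\pi'(\hat p)=0$ then gives $(s-v_1)\pi'(p)=\lambda\omega+O(\eta^8)$. By (10), $\pi'(z')=\mu\omega+O(\eta^6)$, where
$$\mu=1-\lambda+\lambda\frac{z_1-v_1}{s-v_1}=(1-\lambda)\frac{s-a}{s-v_1}.$$
The second expression uses $v_1=\lambda z_1+(1-\lambda)a$, and shows that $0\le\mu\le3$. If $s=1$, the first expression and $z_1\le0$ give $\mu\le1$. If $s=-1$, fact 4 applies. Either way, (12) holds.

**Long moves: $|v|>\eta\ell$** Take $\hat p=\frac12(\Phi(p)-\Phi(-p))=p+O(\eta^7)$. Both $\pi'(p)$ and $\pi'(q)$ are $O(\eta^7)$. So (10) gives $\pi'(z')=(1-\lambda)\omega+O(\eta^6)$, which is the second part of (12).

Fact 3 and (11) give $\|\hat p+\tilde w\|\le1+O(\eta^3)$. The difference $w-\tilde w$ is a multiple of $e_3$ of length at most $2\delta$. It therefore remains to prove
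$$\|e_3\|=O(\eta/\delta). \tag{13}$$

Let $\tilde p=p+\tilde w$ be the point from fact 3 for $w=0$. For $h\in\{\tilde p,\ q,\ (\tilde p+q)/2\}$, the points $0,\pm h$ lie in $Z$. Hence
$$f=\Phi(h)+\Phi(-h)-2\Phi(0)$$
has $\|f\|\le4$. By (9) and $|\omega|\le\eta|v|$, the direction of $v$ is within $O(\theta+\eta)$ of $U$.

A nonzero quadratic form on a plane cannot vanish on three distinct lines. So (4), (6) and compactness show that, for small $\theta$ and $\eta$, one of the three choices of $h$ satisfies
$$|f|=O(\ell^2|v|),\qquad|\langle\pi'(f),e_3\rangle|=\Omega(\ell^2|v|).$$

Write $f=f_1\hat p+f_2q'+f_3e_3+y$, with $y$ orthogonal to $U$ and $e_3$. The case $w=0$ above gives $\|\hat p\|=O(1)$. Fact 2 and (11) give $\|w\|=O(1)$ on $\delta W$, so $\|y\|=O(\eta|y|/\delta)$. Therefore
$$|f_3|\,\|e_3\|\le4+O(|f|/\ell)+O(\eta|f|/\delta).$$
Since $|f_3|=\Omega(|f|)$ and $|f_3|=\Omega(\eta\ell^3)=\Omega(\delta/\eta)$, this proves (13).

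The oracle thus survives $\lfloor\theta/(C_0\eta)\rfloor$ hits. By fact 1, throughout this time $L_t$ contains a geodesic ball of radius $\Omega(\eta^{11})$. Taking $\eta$ to be a large constant multiple of $\epsilon^{1/11}$ completes the proof. ∎

## 4 An obstacle for all convex sets

Without symmetry, a method can make progress in a thin direction. However, moving in a thicker direction refills the thin ones. The next oracle arranges these directions like the digits of a counter.

*Proof of Theorem 2(a).* Let $k=k(U)$, and let $e_1,\dots,e_m$ be an orthonormal basis of $U$. There is $c_1>0$ with the following property. Suppose a subspace $F$ has dimension less than $m+k$ and contains vectors $u_1,\dots,u_m$ with $|u_i-e_i|\le c_1$. Then every $v$ satisfies
$$\operatorname{dist}(v,F)\ge c_1|v|\quad\text{or}\quad\operatorname{dist}(R(v,u)u,F)\ge c_1|v|\ \text{ for some }u=\sum_it_iu_i,\ |t_i|\le1. \tag{14}$$
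Otherwise, a limit of counterexamples with $|v|=1$ would contradict the definition of $k$.

Let $J$ be a large integer, and set
$$\kappa=\frac1{20m},\qquad\tau=\kappa^J,\qquad\alpha_j=\tau^{8j+1},\qquad\delta=\tau^{8k+4}.$$

**The invariant** In the tangent space at the latest hit $x$, the oracle holds a simplex with vertices $y_0,\dots,y_l$. Here $l=m+j$ with $0\le j\le k$. Its consecutive edges are $b_i=y_i-y_{i-1}$. The edges $b_1,\dots,b_m$ form *level* $0$, and for $i\ge1$ the edge $b_{m+i}$ forms level $i$.

Level $i$ has a nominal length $a_i$. It equals $\alpha_i$ when the level is created, and is multiplied by $\kappa$ whenever that level is cut. A level is cut at most $J$ times, so $\tau\alpha_i\le a_i\le\alpha_i$. As $J\to\infty$, we maintain the following.

- For $i\le m$, $b_i=a_0(e_i+o(1))$. For $i\ge1$, $|b_{m+i}|=(1+o(1))a_i$.
- Each edge makes an angle $\Omega(1)$ with the span of the earlier ones.
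- The set $Z=\operatorname{conv}(y_0,\dots,y_l)+\bar B(0,\delta')$ lies in the stored set, where $\delta'=(1-o(1))\delta$.

We begin with a fictitious hit at $o$, with $j=0$, $y_0=0$, $b_i=\alpha_0e_i$ and $\delta'=\delta$.

**The cut** The oracle always cuts the last level $j$. It shrinks the simplex and finds a unit vector $\xi$ such that
$$\min_i\langle\xi,y_i\rangle=\Omega(\tau a_j)>0. \tag{15}$$

If $j=0$, some vertex $y$ has $|y|\ge a_0/3$. Contract the simplex toward $y$ by the factor $\kappa$. It now lies within $a_0/10$ of $y$, so $\xi=y/|y|$ works.

If $j\ge1$, choose $\xi\in\operatorname{span}(b_1,\dots,b_l)$ orthogonal to $y_0,\dots,y_{l-2}$. It is then orthogonal to $b_1,\dots,b_{l-2}$. By the angle condition, $|\langle\xi,b_{l-1}\rangle|$ or $|\langle\xi,b_l\rangle|$ is $\Omega(a_j)$. Let $y\in\{y_{l-1},y_l\}$ maximize $|\langle\xi,y\rangle|$. This maximum is $\Omega(a_j)$, and we choose the sign of $\xi$ so that $\langle\xi,y\rangle>0$.

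Contract the edge $[y_{l-1},y_l]$ toward $y$ by the factor $\kappa$. On the new edge, $\langle\xi,\cdot\rangle\ge\langle\xi,y\rangle/2$. Then contract the whole simplex toward $y_l$ by the factor $1-\tau$. This gives (15). Since $a_j\le\tau^7a_{j-1}$, every edge other than $b_l$ changes by a relative amount $O(\tau)$.

The oracle returns $g=-\xi$ and protects $\exp_x(Y)$, where
$$Y=\{\lambda u:\ \tfrac12\le\lambda\le1,\ u\in Z\}.$$
This set is convex. It lies in the stored set, which contains the origin at every hit. Since $\delta\le\tau^2a_j$, the bound (15) extends to all of $Y$.

**The next hit** We check below that $\rho=O(\tau)$. By (5) and (15), the next hit then has $|v|=\Omega(\tau a_j)$.

Replace each $y_i$ by $\Phi(y_i)$, and multiply $\delta'$ by $1-O(\tau^2)$. By (3), the resulting set $Z$ lies in $\operatorname{conv}\Phi(Y)$, and each edge changes by a relative amount $O(\tau^2)$.

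If $j=k$, repeatedly delete the last level while it has already been cut $J$ times. Then cut the last remaining level. The strategy ends when no level remains.

If $j<k$, the oracle creates level $j+1$ and cuts it. Let $F$ be the span of the edges before $\Phi$ was applied. We claim that there are $A,B\in\operatorname{conv}\Phi(Y)$ such that $B-A$ has length $\Omega(a_0^2|v|)$ and makes an angle $\Omega(1)$ with $F$. Apply (14) with $u_i=b_i/a_0$, working with the simplex before $\Phi$ was applied.

- In the first alternative, (5) gives $v=\lambda u+O(\tau^2|v|)$ with $u\in Z$ and $\lambda\in[\frac12,1]$. Take $A=\Phi(u/2)$ and $B=\Phi(u)$. Then $B-A=v/(2\lambda)+O(\tau^2|v|)$.
- In the second, let $w$ be the barycenter of $y_0,\dots,y_m$, and put $h=a_0u/(2m+2)$. Both points $w\pm h$ lie in the simplex. Take $A=\Phi(w)$ and $B=\frac12(\Phi(w+h)+\Phi(w-h))$, and use (4).

This proves the claim. In particular $|B-A|=\Omega(\tau^6\alpha_j)$, so $\theta=\alpha_{j+1}/|B-A|=O(\tau^2)$.

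Replace each transported vertex $y_i$ by $(1-\theta)y_i+\theta A$, and append $y_{l+1}=y_l+\theta(B-A)$. Multiply $\delta'$ by $1-\theta$. By convexity, the new set $Z$ still lies in $\operatorname{conv}\Phi(Y)$. Its new edge has length $\alpha_{j+1}$ and satisfies the angle condition, with a constant independent of the history.

**Counting** The strategy makes $J+J^2+\dots+J^{k+1}$ cuts, of which only the first is fictitious. Apart from the intended factors $\kappa$, each hit changes the edges and $\delta'$ by a relative amount $O(\tau)$. Since $J^{k+1}\tau\to0$, the invariant persists.

At each hit, the origin and the new set $Y$ lie in the convex hull of the image of the old set $Y$. By (3), the largest distance from $\log_x(o)$ to $Y\cup\{0\}$ grows by at most a factor $1+O(\tau^2)$. Hence $\rho=O(\tau)$ throughout.

So for at least $J^{k+1}$ queries, $L_t$ contains a ball of radius $\delta/4$. Since $\log(1/\delta)=(8k+4)J\log(20m)$, the bound follows. ∎

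*Proof of Theorem 2(b).* Take the plane $U$ from Section 3. If $v\notin U$, then $U+\mathbb Rv\ne U$. If $v\in U$ is nonzero, (6) gives a vector $R(v,u)u$ outside $U$. Hence $k(U)\ge1$. ∎

**Positive definite matrices** For part (c), we need a small subspace that bends in every direction. A suitable copy of the Hankel matrices has this property.

*Proof of Theorem 2(c).* The manifold is a Riemannian product $\mathcal N\times\mathbb R$, where $\mathcal N$ consists of the matrices of determinant one. By homogeneity, assume $x_{\rm ref}=I$.

We first reduce to $\mathcal N$. Let $D'\subset\mathcal N$ be the ball of radius $r/2$ around $I$. Given a query $(x_t,s_t)$ and a stored set $E_t$, define
$$E_t'=\{u:(u,s-s_t)\in E_t\text{ for all }|s|\le r/2\}.$$
If the oracle answers with vectors $(g_t,0)$, then the pairs $(x_t,E_t')$ satisfy (1) on $D'$. Moreover $L_t'\times[-r/2,r/2]\subseteq L_t$. So it suffices to prove the bound on $\mathcal N$.

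The space $\mathrm T_I\mathcal N$ consists of the traceless symmetric matrices, and $R(v,u)u=-\frac14[u,[u,v]]$.

There is a positive definite matrix $G$ for which $\sum_{i,j=0}^{n-1}G_{ij}s^it^j$ is irreducible. Indeed, among complex forms of bidegree $(n-1,n-1)$, the reducible ones form a Zariski-closed set. This set omits the symmetric polynomial $1+s^{n-1}+t^{n-1}$, which is irreducible by Eisenstein's criterion. So it cannot contain a nonempty open set of real symmetric coefficient matrices.

Put $a(t)=G^{1/2}(1,t,\dots,t^{n-1})^\top$ and $P_A(s,t)=a(s)^\top Aa(t)$. The map $A\mapsto P_A$ is linear and injective. Each $P_A$ has degree at most $n-1$ in each variable. The polynomial $P_I$ is irreducible and attains both degrees.

Let $U$ be the span of the traceless parts of the matrices $a(t)a(t)^\top$. These are polynomials of degree at most $2n-2$ in $t$, so $\dim U\le2n-1$.

Suppose $v$ and $\xi$ are traceless symmetric matrices with $\operatorname{tr}(\xi[u,[u,v]])=0$ for all $u\in U$. Adding a multiple of $I$ to $u$ does not change the brackets, so we may polarize at $a(s)a(s)^\top$ and $a(t)a(t)^\top$. For any vectors $x,y$,
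$$\operatorname{tr}\big(\xi[xx^\top,[yy^\top,v]]\big)=2(x^\top y)(x^\top\xi vy)-2(x^\top vy)(x^\top\xi y).$$
Adding the same expression with $x$ and $y$ exchanged, we obtain
$$P_I\,P_{\xi v+v\xi}=2P_vP_\xi.$$
Thus $P_I$ divides $P_v$ or $P_\xi$. Comparing degrees, $v$ or $\xi$ is a multiple of $I$, and hence is zero.

Consequently, for every $v\ne0$, the vectors $R(v,u)u$ with $u\in U$ span all of $\mathrm T_I\mathcal N$. Therefore $k(U)=d-1-\dim U\ge d-2n$. This is positive for $n\ge4$, so part (a) applies. ∎

## 5 A nested bisection method for general manifolds

We now prove Theorem 3(b) by recursion on the dimension. Such recursions are familiar in Euclidean space; see for example Blanchard et al. (2023). Here we must also control the distance traveled, since moving the base point enlarges the stored set.

**A Euclidean game** Let $B$ be the closed unit ball of $\mathbb R^d$, and let $\mu>0$. A player holds a point $x$ and a compact convex set $Q\subseteq2B$. A query intersects $Q$ with an arbitrary halfspace whose boundary contains $x$. A move to $x'$ replaces $Q$ by $(Q+\mu|x'-x|B)\cap2B$.

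For an affine subspace $F$ through $x$, call $Q$ *$(F,x,h,\Lambda)$-pinched* if every point of $Q$ within $h/\Lambda$ of $F$ is within $h$ of $x$.

**Lemma 5.** *For $0\le j\le d$ and $\Lambda\ge1$, there are $C,\mu_0>0$, depending only on $d$ and $\Lambda$, with the following property. Suppose $\mu\le\mu_0$, $\dim F=j$, $0<h\le2^{d-j}$, and $Q$ is $(F,x,h,\Lambda)$-pinched. With at most $C\log^j(2/\epsilon)$ queries and a path of length at most $Ch$, the player can reach a set which either*

*(i) contains no ball of radius $\epsilon$, or*

*(ii) lies in $\{y:\langle\xi,y-x\rangle\le h/(2\Lambda)\}$ for some unit vector $\xi\perp F$.*

*Proof.* For $j=0$, one query suffices. Let $j\ge1$. The player stops as soon as (i) or (ii) holds.

Choose $\Lambda_1\ge4\Lambda$ large in terms of $d$ and $\Lambda$, and put $h_i=(1-\frac1{4d})^ih$. Round $i$ starts at a point $x_i\in F$, with $Q$ being $(F,x_i,h_i,\Lambda_1)$-pinched. This holds for $x_0=x$.

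The round described below travels a distance $O(h_i)$, with a constant independent of $\mu$, and has $|x_{i+1}-x_i|\le h_i/2$. Choose $\mu_0$ so that the round enlarges $Q$ by a distance at most $h_i/(8d\Lambda_1)$. The total enlargement over all rounds is then at most $h/(2\Lambda)$. Hence points of $Q$ within $h/(2\Lambda)$ of $F$ always lie within $2h$ of $x$, and within $4dh$ of $x_i$. Also, until the player stops, the projection of $Q-x$ onto $F^\perp$ contains the ball of radius $h/(2\Lambda)$ around the origin.

In round $i$, take each vector $e$ of an orthonormal basis parallel to $F$ in turn. Return to $x_i$, and apply the induction hypothesis to $F\cap(x_i+e^\perp)$ with parameters $2h_i$ and $4\Lambda_1$. The bound on the enlargement gives the required pinching. Unless the player stops, we obtain a unit vector $\xi=-\gamma e+\xi^\perp$, with $\xi^\perp\perp F$, such that
$$\langle\xi,y-x_i\rangle\le h_i/\Lambda_1\quad\text{for all }y\in Q,\text{ until the round ends}. \tag{16}$$
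Choose the sign of $e$ so that $\gamma\ge0$.

Test (16) on a point $y\in Q$ for which $y-x$ projects to $h\xi^\perp/(2\Lambda)$. This gives
$$\frac{1-\gamma^2}{2\Lambda}-4d\gamma\le\frac1{4\Lambda},$$
so $\gamma\ge1/(20d\Lambda)$.

End the round by moving to $x_{i+1}=x_i+\frac{h_i}{2j}\sum_ee$. Let $y$ be a point of the resulting set within $h_{i+1}/\Lambda_1$ of $F$. Pinching at the start of the round gives $|y-x_i|\le(1+1/\Lambda_1)h_i$. By (16), $\langle e,y-x_i\rangle\ge-40d\Lambda h_i/\Lambda_1$ for every $e$.

For large $\Lambda_1$, the vector $(y-x_i)/h_i$ is therefore within $1/(8d)$ of a vector $w$ in the positive orthant of the unit ball of $F-x_i$. Such a vector satisfies
$$\Big|w-\frac1{2j}\sum_ee\Big|^2\le|w|^2-\frac{|w|}j+\frac1{4j}\le1-\frac3{4j}\le\Big(1-\frac3{8d}\Big)^2.$$
Hence $|y-x_{i+1}|\le h_{i+1}$, which is the pinching needed for the next round.

Finally, while (i) and (ii) both fail, $Q$ contains a ball of radius $\Omega(\epsilon h/\Lambda)$ centered on $F$. To see this, take a convex combination of a ball of radius $\epsilon$ in $Q$ with a point of $Q$ at distance $h/(2\Lambda)$ on the opposite side of $F$. (If the ball is already centered on $F$, keep it.) Pinching bounds this radius by $h_i$, so there are $O(\log(2/\epsilon))$ rounds. The path lengths form a geometric series. ∎

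*Proof of Theorem 3(b).* Use normal coordinates at $o=x_{\rm ref}$, so that $\log_x(o)=-x$. At the base point $x$, represent $y\in D$ by $(x+\log_xy)/r$. Suppose the base points stay within $O(r)$ of $o$. Applying (2) to both $y$ and $o$ shows that a move to $x'$ changes this representative by $O(r^2)|x'-x|/r$. For small $r$, the representatives stay in $2B$.

So any strategy for the game with a bounded path and a suitable $\mu=O(r^2)$ gives a method satisfying (1): the player's point is $x/r$, and the stored set is $rQ-x$.

Apply Lemma 5 with $Q=B$, $F=\mathbb R^d$, $h=\Lambda=1$ and accuracy $\epsilon/2$. Its path has bounded length. So for small $r$, the queries stay in $D^+$ and $\mu\le\mu_0$. Outcome (ii) is impossible. Outcome (i) implies that $L_t$ contains no geodesic ball of radius $\epsilon r$. ∎

**Remaining questions** We have not optimized the exponent $1/11$. Under the assumptions of Theorem 1, we do not know whether centered ellipsoids can reach every accuracy at all. It also remains open whether natural transfer rules, such as the minimum-volume rule, are slow when the cuts are subgradients of one fixed g-convex function.

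## References

- M. Blanchard, J. Zhang and P. Jaillet. Memory-constrained algorithms for convex optimization via recursive cutting-planes. NeurIPS, 2023.
- C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.
- C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. COLT, 2023.
- C. Criscitiello, D. Martínez-Rubio and N. Boumal. Open problem: Polynomial linearly-convergent method for geodesically convex optimization? COLT, 2023.
- A. V. Gavrilov. The double exponential map and covariant derivation. *Siberian Mathematical Journal*, 2007.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- H. Hu and D. Simchi-Levi. A polynomial linearly-convergent ellipsoid search algorithm for Riemannian optimization on locally symmetric manifolds. arXiv:2612.25727, 2026.
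- A. Lytchak and A. Petrunin. About every convex set in any generic Riemannian manifold. *Journal für die reine und angewandte Mathematik*, 2022.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- X. Pennec. Curvature effects on the empirical mean in Riemannian and affine manifolds. Preprint, 2019.
- A. Rusciano. A Riemannian corollary of Helly's theorem. arXiv:1804.10738, 2019.
- W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.
- Zhang et al., 2026, as cited in Hu and Simchi-Levi (2026, Sec. 1).
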